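# Identifying Dynamic Sequential Plans That Depend on Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian (2008) gave a sufficient graphical condition for identifying a dynamic sequential plan, under the assumption that the plan does not depend on unobserved variables. We remove that assumption. Our plans may use the treatment a doctor would have chosen, alter what the doctor is told, or transform the doctor's unobserved choice probabilities in any known way. For fixed finite domains, we give a necessary and sufficient condition for identifying each such plan, and a necessary and sufficient polynomial-time graphical criterion for identifying all plans of a given design. The criterion distinguishes binary actions from all others.

## 1 Introduction

We study when observational data and a causal diagram with hidden variables determine the outcome of a sequential plan.

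Suppose that a patient is treated repeatedly by doctors who react to signs that are never recorded. The plans considered in [Tian, 2008] replace the doctors: each treatment is computed from recorded variables. Many real plans keep the doctors and modify their behavior. A guideline may be obeyed only part of the time. A protocol may raise any prescribed dose that is below a threshold. A doctor may be shown a default value in place of a test result, or an incentive may double the odds of prescribing. In each case the treatment still depends on the unrecorded signs, which Assumption 1 of [Tian, 2008] forbids.

We solve the identification problem without that assumption.

- Theorem 1 characterizes the identifiable plans one at a time. No linearity or continuity is required of the plan.
- Theorem 2 is a graphical criterion for all plans with a given pattern of access to information. It is exact for every choice of finite domains, and under Assumption 1 it becomes Tian's condition.
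- Theorem 3 is an exact polynomial-time criterion for each individual plan that passes the doctors' choices through given stochastic matrices.

Section 2 reviews earlier results and sets up notation, and Section 3 defines the plans. Section 4 proves the two main theorems. Section 5 treats particular plans, experimental data and counterfactuals. We conclude in Section 6.

## 2 Previous Work and Notation

Let $G$ be an acyclic causal diagram with observed variables $V=\{V_1,\dots,V_n\}$. Each $V_i$ has a fixed domain $\{0,\dots,d_i-1\}$ with $d_i\ge2$, and a set $Pa_i$ of observed parents. As is customary (see [Evans, 2018]), the hidden variables are independent roots. Each may have any number of children and any finite domain. We write $H$ for the set of observed variables with a hidden parent.

A *mechanism* for $V_i$ is a conditional probability table $K_i(v_i|pa_i)$. A *model* specifies the distributions of the hidden variables, and a mechanism for each $V_i$ and each value of its hidden parents. Thus $K=(K_1,\dots,K_n)$ is random. For $A\subseteq V$ put

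$$Q[A](v)=\mathbb E\prod_{V_i\in A}K_i(v_i|pa_i). \tag{1}$$

The observed distribution is $P=Q[V]$. We assume $P>0$, which implies $Q[A]>0$.

Join two observed variables if they share a hidden parent. *Connected* refers to this relation, and the *c-components* of $A$ are the connected components of the graph it induces on $A$. Call a set *accessible* if it can be obtained from $V$ by repeating two operations: passing to a c-component, and deleting a variable with no child in the current set. Connected accessible sets are also called intrinsic [Evans, 2018].

If $A$ is accessible, then $Q[A]$ is computable from $P$ [Tian and Pearl, 2003]. Deleting a childless variable corresponds to summing over it. For a c-component $T$ of $A$, we have $Q[T]=\prod_{V_i\in T}Q[A_{\le i}]/Q[A_{<i}]$, where $A_{\le i}$ and $A_{<i}$ are initial segments of $A$ in a topological order.

For a nonempty connected $T$, start from $V$ and apply operations that retain $T$ until none shrinks the set. Call the result $\bar T$. This is the polynomial-time procedure of Tian and Pearl, and we need one standard property of it.

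**Lemma 1** *The set $\bar T$ is connected, each of its members has a directed path to $T$ within $\bar T$, and every accessible set containing $T$ contains $\bar T$.*

*Proof:* When the procedure stops, $\bar T$ is connected and each member of $\bar T\setminus T$ has a child in $\bar T$. It follows that an operation that retains $T$, applied to a superset of $\bar T$, also retains $\bar T$. □

Theorem 1 of [Tian, 2008] says that, under Assumption 1, a plan is identifiable if $Q[Y\cup Z_D]$ is. Here $Y$ is the outcome and $Z_D$ consists of the covariates that are ancestors of $Y$ under the plan. Shpitser and Sherman (2018) and Correa and Bareinboim (2019) showed that the condition is necessary for identifying all plans with given information sets. The former also treat path-specific plans, and Correa and Bareinboim (2020) add experimental data.

The value that an action would take if left alone is its *natural value*. Richardson and Robins (2013) and Young et al. (2014) give sufficient conditions for plans that read natural values. Sani et al. (2020) give algorithms for shift interventions that are complete for unrestricted shifts, and Weber et al. (2020) treat a cross-world variant. General algorithms exist for conjunctions of counterfactual events [Shpitser and Pearl, 2008, Correa et al., 2021].

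These graphical criteria do not use the sizes of the domains. Yet for one binary treatment, the effect on the treated can be obtained from the causal effect by subtraction (see [Shpitser and Pearl, 2009]). Theorem 2 determines exactly how far that device extends to sequential plans, and shows that nothing else is gained from knowing the domains.

## 3 Problem Formulation

We describe plans by splitting nodes [Richardson and Robins, 2013] and intervening on arrows [Shpitser and Tchetgen Tchetgen, 2016]. A *design* has three parts.

- A finite set $\Gamma$ of *decision variables*, each with a finite domain of size at least two.
- A *source* for each arrow $W\to V_i$ between observed variables. The source is either $W$ or a decision variable that stands in for $W$ and has the same domain. In the second case the arrow is *cut*, and $W$ is an *action*. A decision variable stands in for at most one action.
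- For each $S\in\Gamma$, a set $C_S\subseteq V\cup\Gamma$ of nodes whose values it reads, and a set $R_S\subseteq V$ of variables on whose mechanisms it may depend.

The manipulated graph $G_\sigma$ has nodes $V\cup\Gamma$. The parents of $S$ are $C_S$, and the parents of $V_i$ are the sources of its incoming arrows. An action keeps its mechanism and now represents the natural value. Designs are *sequential*: there is one time order on $V\cup\Gamma$ in which all arrows of $G_\sigma$, and all arrows of $G$ between observed variables, point forward.

A *plan* $\sigma$ gives each $S$ a table $\pi_S(s|c_S)$, which may be any known function of the mechanisms of $R_S$. The plan is *simple* if its tables do not depend on mechanisms. A simple plan can still depend on hidden variables by reading natural values. The guideline, the threshold and the masked test result of Section 1 are simple plans. Doubling the odds is not.

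Let $Y\subseteq V$ be the outcome. For an assignment $\omega$ to the nodes, let $in_N(\omega)$ be the values of the parents of node $N$ in $G_\sigma$. Modularity gives $P(y;\sigma)=\mathbb E\,\Phi_y(K)$, where

$$\Phi_y(K)=\sum_{\omega:\,\omega_Y=y}\ \prod_{S\in\Gamma}\pi_S(\omega_S|in_S(\omega))\prod_{V_i\in V}K_i(\omega_{V_i}|in_{V_i}(\omega)). \tag{2}$$

The function $\Phi_y$ is determined by the plan.

**Definition 1** [*Identifiability*] *For a real function $\Phi$ of the mechanisms, $\mathbb E\Phi$ is identifiable if it takes the same value in any two models with the same positive $P$. A plan is identifiable if $\mathbb E\Phi_y$ is identifiable for every $y$.*

Tian's setting is the case in which each action has one stand-in serving all its outgoing arrows, no action belongs to $Y$ or to any $C_S$, and every $R_S$ is empty.

## 4 Identification of Sequential Plans

### 4.1 A single plan

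A *monomial* with *support* $A$ is an expression

$$m=\prod_{V_i\in A}K_i(a_i|b_i), \tag{3}$$

where each factor has its own *output* $a_i$ and *input* $b_i$. The empty product is allowed. The *components* $m_T$ of $m$ are its restrictions to the c-components $T$ of $A$. They depend on disjoint sets of hidden variables, so

$$\mathbb Em=\prod_T\mathbb Em_T. \tag{4}$$

A component is *consistent* if all its outputs and inputs come from a single assignment $v$. In that case $\mathbb Em_T=Q[T](v)$. A monomial is *known* if each component is consistent and has accessible support. Different components may use different assignments. By (4), a known monomial has an identifiable expectation.

We choose a basis adapted to the known monomials. Give each $V_i\in A$ a *reference value* $\rho_i$ as follows. If $V_i$ has a child in its own c-component of $A$, and the input of the earliest such child gives $V_i$ the value $0$, put $\rho_i=1$. Otherwise put $\rho_i=0$. Call $m$ *reduced* if $a_i\ne\rho_i$ for all $V_i\in A$. Reference values depend only on the support and the inputs, and $m$ is reduced exactly when its components are.

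A function is *multi-affine* if it is affine in each $K_i$ separately.

**Lemma 2** *The reduced monomials form a basis of the multi-affine functions. The expansion of a monomial with support $A$ uses only supports contained in $A$. The expansion of a known monomial uses only known monomials.*

*Proof:* The functions $1$ and $K_i(a|b)$, $a\neq0$, form a basis of the affine functions of $K_i$. Hence the monomials with no zero output form a basis of the multi-affine functions. There are equally many reduced monomials, so it suffices to show that these span. In any monomial, substitute

$$K_i(\rho_i|b_i)=1-\sum_{a\ne\rho_i}K_i(a|b_i) \tag{5}$$

for every factor whose output is the reference value. Each resulting monomial is reduced or has a smaller support. Induction on the support proves the first two claims.

Now let $m$ be known, with $a_i=\rho_i$. Then $V_i$ has no child in its c-component. Otherwise consistency would make $a_i$ equal to the value read by the earliest such child, and that value differs from $\rho_i$. Changing $a_i$ therefore preserves consistency, and deleting $V_i$ leaves accessible c-components. So applying (5) to this factor produces only known monomials. The last claim follows by induction on the support size, and then on the number of reference outputs. □

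The *coordinates* of a model are the numbers $q_m=\mathbb Em$, where $m$ is reduced and has nonempty connected support. The known coordinates are essentially the nested Markov parameters of Evans and Richardson (2019). The next lemma shows that all coordinates, known or not, vary independently. Its use of random signs is related to the parity models of Shpitser and Pearl (2006) and the perturbations of Evans (2018).

**Lemma 3** *The coordinate vectors of models with positive mechanisms contain an open cube.*

*Proof:* Let $m$ in (3) be reduced, with nonempty connected support $T$. Choose a spanning tree of $T$. For each tree edge $e$, append a new independent fair sign $\xi_e$ to a hidden parent shared by its endpoints. Given a real $t$, choose numbers $\epsilon_i$ of absolute value $|t|^{1/|T|}$ whose product is $t$. For $V_i\in T$, replace $K_i$ by

$$K_i+\epsilon_i f_i\prod_{e\ni V_i}\xi_e,\qquad f_i(a|b)=1[b=b_i]\,\big(1[a=a_i]-1[a=\rho_i]\big).$$

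The tables remain normalized.

Expand the expectation of a monomial $m'$ in the new model. A term that takes the perturbation at a set $B\subseteq T$ vanishes unless every tree edge has zero or two endpoints in $B$. This forces $B=\emptyset$ or $B=T$. Consequently a coordinate $q_{m'}$ changes as follows.

- If its support does not contain $T$, it is unchanged.
- If its support is $T$, it changes by $t\,1[m'=m]$. Indeed, a nonzero change forces equal inputs, hence equal reference values, hence equal outputs.
- If its support strictly contains $T$, it changes by at most $|t|$.

Start with the model whose mechanisms are all uniform, and take a target vector within $\delta$ of its coordinates in the maximum norm. Adjust the $L$ coordinates to their targets in order of nondecreasing support size. No step disturbs an earlier coordinate. Each $|t|$ is at most $\delta$ plus the sum of the earlier ones, and so is at most $2^L\delta$. For small enough $\delta$, all tables stay positive throughout. □

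**Proposition 1** *A multi-affine function $\Psi$ has an identifiable expectation if and only if its reduced expansion contains only known monomials.*

*Proof:* Sufficiency follows from (4). For necessity, (4) expresses $\mathbb E\Psi$ as a polynomial in the coordinates, and distinct reduced monomials give distinct products of coordinates. If the expansion contains an unknown monomial, this polynomial depends on an unknown coordinate.

By Lemma 3, there are then two models with positive mechanisms that differ in this coordinate alone and disagree on $\mathbb E\Psi$. Each $P(v)$ is the expectation of a known monomial. By Lemma 2 and (4), it depends only on known coordinates. The two models therefore have the same $P$. □

We now allow arbitrary functions. The mechanisms of $V\setminus H$ are not random, and $P$ determines them. For a positive choice $\kappa$ of these mechanisms, let $\Phi^\kappa$ be $\Phi$ with $\kappa$ substituted.

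**Theorem 1** *Let $\Phi$ be any real function of the mechanisms. Then $\mathbb E\Phi$ is identifiable if and only if, for every positive $\kappa$, the function $\Phi^\kappa$ is multi-affine and its reduced expansion contains only known monomials. In that case $\mathbb E\Phi$ is obtained by reading $\kappa$ from $P$ and replacing each component in the expansion by the corresponding $Q[T](v)$. In particular, a plan is identifiable if and only if every $\Phi_y$ has this property.*

*Proof:* Sufficiency and the formula follow from (4).

Suppose that $\mathbb E\Phi$ is identifiable. We have $P=Q[H]\prod_{V_i\notin H}K_i$, so two models with the same $P$ still agree after the mechanisms outside $H$ are replaced by $\kappa$. Hence $\mathbb E\Phi^\kappa$ is identifiable. By Proposition 1, it remains to prove that $\Phi^\kappa$ is multi-affine.

Any independent, finitely valued random mechanisms for the members of $H$ form a model, since the randomness of each can be placed in one of its hidden parents. This model has the same $P$ as the model with constant mechanisms $\mathbb EK$. Therefore

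$$\mathbb E\Phi^\kappa(K)=\Phi^\kappa(\mathbb EK)\quad\text{whenever }\mathbb EK>0. \tag{6}$$

Applying (6) to two-point distributions shows that $\Phi^\kappa$ is separately affine on positive tuples. It thus agrees there with a multi-affine function $\Psi$.

For a general tuple $K^1$, we use induction on the number of its tables that contain a zero. Replace each such table, independently and with probability $1/2$, by the uniform table. By (6) and independence, $\mathbb E(\Phi^\kappa-\Psi)=0$. By induction, the difference vanishes at every outcome other than $K^1$. It therefore vanishes at $K^1$ too. □

To obtain graphical criteria we use the following consequence. An array $f_i(a|b)$ is *centered* if $\sum_af_i(a|b)=0$ for every $b$. Given centered arrays $f=(f_i)_{V_i\in A}$ and a linear combination $\Psi$ of monomials, let $\Psi_A(f)$ be the result of keeping the monomials with support $A$ and substituting $f$ for $K$.

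**Lemma 4** *Suppose that no support in $\Psi$ strictly contains $A$, that $\mathbb E\Psi$ is identifiable, and that $\Psi_A(f)\ne0$. Then some known monomial $m$ with support $A$ has $m(f)\neq0$.*

*Proof:* Under the condition on supports, $\Psi_A(f)$ is the mixed derivative of $\Psi$ in the directions $f_i$. It is therefore the same for all representations of $\Psi$ that satisfy this condition. The reduced expansion is one of them by Lemma 2, and its monomials are known by Proposition 1. □

Taking $\Psi$ to be a single monomial recovers, for our fixed domains, the known fact that $Q[A]$ is identifiable exactly when all c-components of $A$ are accessible [Huang and Valtorta, 2006, Shpitser and Pearl, 2006].

### 4.2 All plans of a design

For $J\subseteq V$, let $An_J$ be the set of nodes with a directed path in $G_\sigma$ to $Y$ that contains no member of $J$. Paths of length zero count. Put $D_J=An_J\cap V$ and $D=D_\emptyset$.

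An *inner child* of $W\in D$ is a child of $W$ in $G$ that lies in the same c-component of $D$. Let $I$ be the set of $W\in D$ that have a cut arrow to an inner child.

**Theorem 2** *All plans of a design are identifiable if and only if the following conditions hold.*

*(a) $R_S\cap H=\emptyset$ for every decision variable $S\in An_\emptyset$.*

*(b) For every $W\in V$ and every c-component $T$ of $D$, all arrows from $W$ into $T$ have the same source.*

*(c) Every member of $I$ is binary.*

*(d) $Q[D]$ is identifiable, and so is $Q[D_{\{W\}}]$ for every $W\in I$.*

*The conditions can be tested in time polynomial in the sizes of the graph and the design. If (b), (c) or (d) fails, then Lebesgue-almost every simple plan is unidentifiable.*

In Tian's setting, (a) and (b) hold automatically, $I$ is empty and $D=Y\cup Z_D$. Condition (b) is a form of the recanting district condition [Shpitser, 2013].

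The proof rests on an expansion of $\Phi_y$. Assume (b) and (c). For $W=V_i\in I$, let $W^*$ be the decision variable that feeds its inner children. Since $W$ is binary,

$$K_i(w|b)=1[w\ne w^*]+(-1)^{w+w^*}K_i(w^*|b). \tag{7}$$

The first term removes the mechanism of $W$. The second makes its output agree with what its inner children read.

Call $W\in I$ *active* for $J\subseteq I$ if $W\in D_{J\setminus\{W\}}$ and $W$ has an inner child in $D_J$. Arrows point forward in time, so this depends only on the members of $J$ later than $W$. Let $\mathcal J$ be the family of sets $J\subseteq I$ all of whose members are active for $J$. It contains $\emptyset$ and all singletons of $I$.

For a simple plan and $J\in\mathcal J$, define

$$\Phi_{y,J}=\sum_{\omega:\,\omega_Y=y}\ \prod_{S\in\Gamma\cap An_J}\pi_S(\omega_S|in_S(\omega))\prod_{V_i\in D_J\cup J}g_i(\omega), \tag{8}$$

where $\omega$ ranges over assignments to $An_J\cup J$. The factor $g_i$ is the first term of (7) if $V_i\in J$, the second term if $V_i$ is active and outside $J$, and the original factor of (2) otherwise.

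**Lemma 5** *Under (b) and (c), every simple plan satisfies $\Phi_y=\sum_{J\in\mathcal J}\Phi_{y,J}$. Each monomial in $\Phi_{y,J}$ has support $D_J$ and consistent components. The sets $D_J$, $J\in\mathcal J$, are distinct.*

*Proof:* Sum the nodes outside $An_\emptyset$ out of (2), and label the result $J=\emptyset$. Then process the members $W$ of $I$ from latest to earliest. In each current term for whose label $J$ the variable $W$ is active, apply (7) to the factor of $W$. The second part keeps the label $J$. The first receives the label $J'=J\cup\{W\}$.

In the first part, consider the nodes of $An_J\setminus(An_{J'}\cup\{W\})$. They are ancestors of $W$ in $G_\sigma$, so they precede $W$ and their own factors are still normalized tables. None belongs to $Y$ or is a parent of a node in $An_{J'}$. Nor is any of them equal to $W_1^*$ for a variable $W_1$ to which (7) has been applied in this term. Indeed, such a $W_1^*$ feeds a member of $D_J$ that is later than $W$, and so belongs to $An_{J'}$. These nodes can therefore be summed out in reverse time order. Subsequent steps do not alter which processed variables are active, so the final terms are exactly (8).

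A c-component $T'$ of $D_J$ lies within one c-component of $D$. By (b), all children in $T'$ of a given variable read the same value for it. Suppose that $W\in T'$ has a child in $T'$. Either the arrow is uncut, and the output of $W$ is $\omega_W$, or $W$ is active, and its output is $\omega_{W^*}$. In both cases the output equals the value read. This proves consistency.

Finally, let $W$ be the latest variable on which $J,J'\in\mathcal J$ differ, say $W\in J\setminus J'$. Then $W\notin D_J$. But $W$ is active for $J$, hence also for $J'$, so $W\in D_{J'}$. □

The expansion may have exponentially many terms. The next lemma shows that only $|I|+1$ of them need to be tested.

**Lemma 6** *If (d) holds, then $Q[D_J]$ is identifiable for every $J\subseteq I$.*

*Proof:* Let $T$ be a c-component of $D_J$. By (d) and Lemma 1, $\bar T$ lies within a c-component of $D$. If $\bar T\subseteq D_J$, then $\bar T=T$ by connectedness, and $T$ is accessible.

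Otherwise, following a directed path to $T$ within $\bar T$, we find $W\in\bar T\setminus D_J$ with a child in $\bar T\cap D_J$. Either $W\in J$ or this arrow is cut. In both cases $W\in I$.

Since $W\notin D_J$, no path witnessing membership in $D_J$ passes through $W$. Thus $D_J\subseteq D_{\{W\}}$. The c-component of $D_{\{W\}}$ containing $T$ is accessible by (d), so it contains $\bar T$ by Lemma 1. It then contains $W$, which is impossible. □

*Proof of Theorem 2:* Suppose that (a)–(d) hold. By (a), the tables of the decision variables in $An_\emptyset$ are not random and are determined by $P$. The other decision variables sum out. We may therefore treat the plan as simple. By Lemmas 5 and 6, all monomials in (8) are known. Equation (4) then gives a formula for $P(y;\sigma)$.

Conversely, suppose that all simple plans are identifiable. Choose assignments $\eta,\eta'$ that differ at every node, put $y=\eta_Y$, and define centered arrays

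$$f_N(a|b)=1[b=in_N(\eta)]\,\big(1[a=\eta_N]-1[a=\eta'_N]\big). \tag{9}$$

Every node of $An_J$ belongs to $Y$ or has a child in $An_J$. Hence

$$\omega_Y=y\ \text{ and }\prod_{N\in An_J}f_N(\omega_N|in_N(\omega))\neq0\quad\Longrightarrow\quad\omega=\eta\text{ on }An_J. \tag{10}$$

Write $\Phi_y$ with the nodes outside $An_\emptyset$ summed out. If all remaining tables are replaced by the arrays (9), its value is $1$, by (10). It is multilinear in the decision tables, and each $f_S$ is a difference of two probability tables. So $(\Phi_y)_D(f)\ne0$ for some simple plan. Lemma 4 yields a known monomial with support $D$ in which each $V_i$ has input $in_{V_i}(\eta)$ and output $\eta_{V_i}$ or $\eta'_{V_i}$. This holds for every choice of $\eta$ and $\eta'$.

*Necessity of (b).* If (b) fails, choose $\eta$ to give the two sources different values. Two inputs in one component of the monomial then disagree, contradicting consistency.

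*Necessity of (c).* If $W\in I$ has at least three values, choose $\eta_W,\eta'_W,\eta_{W^*}$ distinct. The output of $W$ then differs from the value read by an inner child, again contradicting consistency.

*Necessity of (d).* Lemma 5 now applies. Call $J\in\mathcal J$ *bad* if $D_J$ has an inaccessible c-component. Suppose that there is a bad set, and choose a bad $J$ with $D_J$ maximal under inclusion. Let $\Psi$ be the sum of $\Phi_{y,J'}$ over all bad $J'$. The other terms consist of known monomials, so $\mathbb E\Psi$ is identifiable for every simple plan. By maximality and distinctness, $\Phi_{y,J}$ is the only term of $\Psi$ whose support contains $D_J$.

Choose $\eta$ with $\eta_W\neq\eta_{W^*}$ for $W\in J$, and substitute (9) for all tables in $\Phi_{y,J}$. A centered binary array satisfies $(-1)^{w+w^*}f(w^*|b)=f(w|b)$, so (10) applies and fixes $\omega$ on $An_J$. The indicators in (8) then fix $\omega$ on $J$, and the value is $1$. As before, $\Psi_{D_J}(f)\ne0$ for some simple plan. Lemma 4 gives a known monomial with support $D_J$, which is impossible. So no member of $\mathcal J$ is bad, and (d) follows.

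*Necessity of (a).* Let $S\in An_\emptyset$ and $V_i\in R_S\cap H$. The value $1$ obtained for $\Phi_y$ from (10) is an iterated difference, and one of the differences is taken at $S$. Hence there are two simple plans, differing only at $S$, whose functions $\Phi^0_y$ and $\Phi^1_y$ differ. By continuity they differ at a positive tuple $K^0$.

Fix an input $b$. Let $S$ use its table from the second plan with probability $K_i(0|b)^2$, and its table from the first otherwise. This plan has

$$\Phi_y=\Phi_y^0+K_i(0|b)^2\,(\Phi^1_y-\Phi^0_y).$$

With the other mechanisms fixed at $K^0$, this has degree at least two in $K_i$. By Theorem 1 the plan is unidentifiable.

For the remaining claims, the tests use only graph searches and the computation of sets $\bar T$. The coefficients of unknown monomials in the reduced expansions of the $\Phi_y$ are polynomials in the tables of a simple plan. If (b), (c) or (d) fails, one of these polynomials is not identically zero, and so it is nonzero almost everywhere. □

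As an example, take the diagram with

$$W_i\to Z_i\to X_i\to Y,\qquad X_i\leftrightarrow W_i\leftrightarrow Y\qquad(i=1,\dots,k), \tag{11}$$

where each $\leftrightarrow$ is a separate hidden parent. Let $X_i^*$ stand in for $X_i$ and read the natural values $X_1,\dots,X_i$. Then $D=V$. All the $W_i$ and $X_i$ lie in one c-component with $Y$, and $I=\{X_1,\dots,X_k\}$.

We have $D_{\{X_i\}}=V\setminus\{W_i,Z_i,X_i\}$. Its c-component containing $Y$ is accessible: from the large c-component of $V$, delete $W_i$ and then split off $X_i$. So all plans are identifiable exactly when every $X_i$ is binary. Any criterion that forbids an action to share a c-component with its child rejects this design. For $k=1$ and a binary action, Lemma 5 gives

$$P(y;\sigma)=\sum_x\Big\{\pi(x|1-x)\,P_x(y)+\big[\pi(x|x)-\pi(x|1-x)\big]P(x,y)\Big\},$$

where $P_x(y)=\sum_wP(x,y|w,z)P(w)\big/\sum_wP(x|w,z)P(w)$.

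Suppose that $X_1^*$ may also read $Z_1$. Then $D$ is unchanged, but $D_{\{X_1\}}$ becomes $V\setminus\{X_1\}$, whose c-component containing $Y$ is inaccessible. Almost every simple plan is now unidentifiable, even with binary actions.

## 5 Discussion

### 5.1 Modifying the doctor's choice

Theorem 2 concerns all plans of a design, and the expansion in Theorem 1 can be long. For a common type of plan, a fast test is available for each individual plan.

Let each action $X\notin Y$ have one stand-in $X^*$ for all its outgoing arrows, drawn from a given stochastic matrix $M_X(x^*|x)$. If $M_X$ is the identity, we do not regard $X$ as an action. If $M_X$ does not depend on $x$, we call it *constant* and put $C_{X^*}=\emptyset$. Otherwise $C_{X^*}=\{X\}$. Call $M_X$ *flat* if there are functions $\alpha,\beta$ with

$$M_X(x^*|x)=\alpha(x^*)+\beta(x^*)\,1[x=x^*].$$

Every binary matrix is flat. So is an intervention that succeeds with a fixed probability and otherwise leaves the doctor's choice alone.

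**Theorem 3** *Such a plan is identifiable if and only if $M_X$ is flat for every $X\in I$ and condition (d) holds.*

*Proof:* Condition (b) holds, and the natural value $x$ occurs only in its own factor and in $M_X$. For a flat matrix,

$$\sum_xM_X(x^*|x)K_X(x|b)=\alpha(x^*)+\beta(x^*)K_X(x^*|b). \tag{12}$$

Suppose that the matrices of all members of $I$ are flat. The proof of Lemma 5 then applies with (12) in place of (7), acting on the factors of $X$ and $X^*$ together. Again the first term removes the mechanism of $X$, and the second gives it the output read by its children. Sufficiency follows from Lemma 6.

For necessity, substitute (9) for the mechanisms only, keeping the given matrices. Decision variables read only actions. So every node of $An_J$ other than an action belongs to $Y$ or has a child in $D_J$, and is fixed at $\eta$ as in (10). Both $(\Phi_y)_D(f)$, for which we take $J=\emptyset$, and $(\Phi_{y,J})_{D_J}(f)$, when defined, are therefore products over the nodes $X^*\in An_J$. The factor belonging to $X^*$ is

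- $M_X(\eta_{X^*})$, if $M_X$ is constant;
- $\alpha(\eta_{X^*})$, if $X\in J$;
- $M_X(\eta_{X^*}|\eta_X)-M_X(\eta_{X^*}|\eta'_X)$, otherwise.

For active $X$, the last case uses $\beta(x^*)f(x^*|b)=\sum_xM_X(x^*|x)f(x|b)$, which holds for centered $f$. The factors can be made nonzero independently of one another. In the second case this is because $M_X$ is not the identity, and in the third because it is not constant.

If $X\in I$ and $M_X$ is not flat, its factor can be made nonzero with $\eta_X$ and $\eta'_X$ both different from $\eta_{X^*}$. Lemma 4 then rules out identifiability, as in the proof of (c). Once flatness is established, the argument with a maximal bad set proves (d). □

In diagram (11) with $k=1$ and doses $0,1,2$, an unreliable order to give dose $1$ is identifiable. The rule that raises dose $0$ to dose $1$ and leaves the other doses alone is not.

### 5.2 Can the odds be shifted?

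Let $X\notin Y$ be a binary ancestor of $Y$. Consider the plan that replaces each probability $p=K_X(1|pa_X)$ by $\psi(p)=\lambda p/(\lambda p+1-p)$, where $\lambda>0$ and $\lambda\ne1$. This plan is identifiable exactly when $X$ has no hidden parent.

If $X$ has no hidden parent, we simply exchange the corresponding factor of $P$. If it has one, choose the other mechanisms to be positive and such that $P_1(y)\ne P_0(y)$ for some $y$, and let $p$ be the same for every input. Then $\Phi_y$ is a nonconstant affine function of $\psi(p)$. It is not affine in $p$, so Theorem 1 applies.

The incremental interventions of Kennedy (2019) apply $\psi$ to the *observed* propensity score, which gives a random intervention with a table determined by $P$. Applying $\psi$ to the doctors' own probabilities is a different plan, and even a hidden parent that affects only $X$ prevents its identification.

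### 5.3 Experiments and counterfactuals

Suppose that the data also include, for some sets $B\subseteq V$, the distributions $Q[V\setminus B]$ obtained by setting $B$ to each of its values. Declare the sets $V\setminus B$ accessible, along with everything obtained from them by the two operations.

The data are still expectations of known monomials, and they determine the expectations of all known monomials. Section 4.1 therefore holds with the same proofs. Lemma 1 was used only in Lemma 6 and for the running time. Hence the criteria of Theorems 2 and 3 remain exact if (d) is replaced by the identifiability of $Q[D_J]$ for all $J\in\mathcal J$. We claim no polynomial bound for this version.

Theorem 1 also applies to structural causal models. In these, every variable has its own noise and the mechanisms are deterministic given all noise. Any Boolean combination of nested counterfactual statements is then an event about $K$. An example is the event that one deterministic plan does better than another on the same patient.

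**Corollary 1** *The probability of a counterfactual event is identifiable if and only if its indicator $\phi$ agrees, on deterministic mechanisms, with a linear combination of known monomials.*

*Proof:* Add a private hidden parent to every variable. This makes $H=V$ and does not change which monomials are known. Sufficiency follows from (4).

For necessity, given $K$, draw a deterministic tuple $\tilde K$ by sampling the response to each input independently from the corresponding row of $K$. Let $\Phi(K)$ be the conditional expectation of $\phi(\tilde K)$. Absorbing these draws into the private parents turns any model into a structural model with the same $P$, in which the event has probability $\mathbb E\Phi$. Thus $\mathbb E\Phi$ is identifiable, and by Theorem 1, $\Phi$ is a combination of known monomials. On deterministic tuples, $\Phi=\phi$. □

## 6 Conclusion

Sequential plans can be analyzed completely without assuming that they are independent of the hidden variables. For finite domains and positive observed distributions, we have given an exact condition for each plan and an exact polynomial-time graphical condition for each design. In every identifiable case, the outcome distribution is expressed through causal effects that existing algorithms compute.
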